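\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\cal E}}
\newcommand{\K}{{\cal K}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Exact Rate of the Weak Super Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weak Super Greedy Algorithm selects $s$ dictionary elements at each iteration. We show that for $M$-coherent dictionaries with $M(2s-1)\le1$ its worst-case error on $A_1(\D)$ after $m$ iterations has the exact order $(sm)^{-1/2}(1+Msm)^{1/2-\alpha(t)}$, uniformly in $m$, $s$ and $M$. The exponent depends only on the weakness parameter $t$, and $\alpha(1)=0.182\ldots$ is Sil'nichenko's exponent. This improves a theorem of Liu and Temlyakov in the power of $m$ and in the dependence on $M$. We also treat the larger range $M(s-1)<1$ and show that the exponent can drop there.
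\end{abstract}

\section{Introduction. The main theorem}

This paper takes up the main theorem of Liu and Temlyakov \cite{LT}. Their estimate suggests that selecting $s$ elements at once worsens the exponent in the rate of convergence. We show that no such loss occurs under their assumptions, and we find where a loss begins.

Let $H$ be a real Hilbert space. A dictionary is a set $\D\subset H$ of unit vectors with dense span. It is $M$-coherent, $0<M\le1$, if $|\ip{g}{g'}|\le M$ for all distinct $g,g'\in\D$. We write $A_1(\D)$ for the closed convex hull of $\pm\D$ and $|\cdot|_1$ for the norm with this unit ball. Put $\|h\|_\D:=\sup_{g\in\D}|\ip hg|$, so that $|\ip{h}{h'}|\le\|h\|_\D|h'|_1$. Fix an integer $s\ge1$ and $t\in(0,1]$.

\medskip
{\bf WSGA($s,t$).} Put $f_0:=f$. Iteration $k\ge1$ has two steps.
\begin{itemize}
\item[(1)] Choose a block of distinct elements $\varphi_i\in\D$, $i\in I_k:=\{(k-1)s+1,\dots,ks\}$, such that every $g\in\D$ outside the block satisfies
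$$t|\ip{f_{k-1}}g|\le\rho_k:=\min_{i\in I_k}|\ip{f_{k-1}}{\varphi_i}|.$$
\item[(2)] Put $f_k:=f_{k-1}-P_kf_{k-1}$, where $P_k$ is the orthogonal projection onto the span of the block.
\end{itemize}
The case $t=1$ is the Super Greedy Algorithm SGA($s$). The case $s=1$ is the Weak Greedy Algorithm (WGA), and $s=t=1$ is the Pure Greedy Algorithm (PGA). We study
$$\E_m(s,t,M):=\sup\|f_m\|,$$
where the supremum is over all $H$, all $M$-coherent $\D$, all $f\in A_1(\D)$ and all realizations of $m$ iterations. Thus $\gamma(m,t):=\E_m(1,t,1)$ is the worst-case error of the WGA for arbitrary dictionaries.

\begin{thm}[\cite{LT}]\label{old}
If $s\le(2M)^{-1}$, then
$$\E_m(s,t,M)\le Ct^{-1}s^{-1/2}\gamma(m-1,rt),\qquad r:=\Big(\frac{1-Ms}{1+Ms}\Big)^{1/2}.$$
\end{thm}

Temlyakov \cite{T} proved that $\gamma(m,t)\le(1+mt^2)^{-t/(2(2+t))}$; see \cite{ST} for a recent refinement with the same exponent. For $t=1$ the exponent $1/6$ was improved by Konyagin and Temlyakov \cite{KT} and then to $0.182\ldots$ by Sil'nichenko \cite{S}. Klusowski and Siegel \cite{KS}, building on \cite{LiT,L1}, showed that this value cannot be increased. The later papers on super greedy algorithms that we know, such as \cite{FLX,ZYXZ}, concern orthogonal or rescaled versions. We know of no improvement of Theorem \ref{old} for the WSGA itself.

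For $0<p\le6/5$ put
\begin{equation}\label{Phi}
q:=(1+p)^{1/(2+p)},\qquad\Phi(p):=p(q^{-p-1}+q-1)=p\min_{z\ge1}(z^{-p-1}+z-1).
\end{equation}
In this range $\ln q<1/4$, so $\Phi'(p)=q^{-p-1}(1-p\ln q)+q-1>0$. Also $\Phi(0+)=0$ and $\Phi(6/5)=1.03\ldots$. Hence
$$\alpha(\tau):=\frac p{2(2+p)},\qquad\text{where }\Phi(p)=\tau,$$
is a strictly increasing function on $(0,1]$. The equation $\Phi(p)=1$ is the one found by Sil'nichenko, so $\alpha(1)=0.182\ldots$. Our main result is the following.

\begin{thm}\label{main}
Let $M(2s-1)\le1$. Then for all $m\ge1$
$$c(t)\le\frac{\E_m(s,t,M)}{(sm)^{-1/2}(1+Msm)^{1/2-\alpha(t)}}\le C(t),$$
where the positive constants depend only on $t$.
\end{thm}

\begin{cor}
Let $\D$ be $M$-coherent, $s\le(2M)^{-1}$ and $f\in A_1(\D)$. With an absolute constant $C$, the residuals of the SGA($s$) satisfy
$$\|f_m\|\le C\begin{cases}(sm)^{-1/2},&sm\le1/M,\\ M^{1/2}(Msm)^{-\alpha(1)},&sm\ge1/M.\end{cases}$$
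In particular, $\|f_m\|\le Cs^{-1/2}m^{-\alpha(1)}$.
\end{cor}

No estimate of $\gamma$ could yield this from Theorem \ref{old}. Indeed, the case $s=M=1$ of Theorem \ref{main} shows that $\gamma(m,rt)$ has order $m^{-\alpha(rt)}$, and $\alpha(rt)<\alpha(t)$. For example, let $t=1$ and $Ms=1/2$. Theorem \ref{old} with \cite{T} gives the exponent $0.112\ldots$, and at best it gives $\alpha(3^{-1/2})\approx0.117$. The true exponent is $0.182\ldots$. Unlike \cite{LT}, we do not track the dependence of the constants on $t$.

Theorem \ref{main} also shows that the order of the error depends on $s$ and $m$ only through the number of terms $sm$. So, in the worst case over $M$-coherent dictionaries, one iteration of the WSGA does the work of $s$ iterations of the WGA.

\section{Weak Super Greedy Algorithm with large blocks}

Put
$$\theta:=\frac{Ms}{1+M},\qquad
\kappa(\theta):=\begin{cases}1,&\theta\le1/2,\\2\sqrt{\theta(1-\theta)},&1/2\le\theta<1.\end{cases}$$
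Theorem \ref{main} covers $\theta\le1/2$. The condition $\theta<1$, that is $M(s-1)<1$, guarantees that every block is linearly independent.

\begin{thm}\label{large}
Let $1/2<\theta<1$, $\kappa:=\kappa(\theta)$ and $\beta:=((1-\theta)/\theta)^{1/2}$. Let $y$ be the smallest number of the form $1-2j/s$, $j\in\mathbb Z$, with $y\ge\beta$, and let $\lambda:=\theta y+(1-\theta)/y$. Then for all $m\ge1$
$$c(1+Msm)^{1/2-\alpha(\lambda t)}\le(sm)^{1/2}\E_m(s,t,M)\le C(1+Msm)^{1/2-\alpha(\kappa t)},$$
where $C=C(t,\theta)$ and $c=c(t,\theta,y)>0$.
\end{thm}

Here $\lambda\le1$ and $0\le\lambda-\kappa=\theta(y-\beta)^2/y\le4/(\beta s^2)$. The two bounds match whenever $s(1-\beta)/2$ is an integer. For instance, for $M=1/4$ the SGA($4$) has the exact exponent $\alpha(4/5)\approx0.153$. In the remaining cases we do not close the gap between $\kappa$ and $\lambda$. If $s\ge2/(1-\beta)$, then $\lambda<1$. Hence the constant $1/2$ in the condition $\theta\le1/2$ of Theorem \ref{main} cannot be increased.

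Both upper bounds rest on the next two lemmas. Write $P_kf_{k-1}=\sum_{i\in I_k}c_i\varphi_i$ and
$$w_k:=\sum_{i\in I_k}|c_i|,\qquad a_k:=\|f_k\|^2,\qquad e_k:=a_{k-1}-a_k.$$
The WGA satisfies $e_k\ge tw_k\|f_{k-1}\|_\D$. For $s>1$ this can fail, because some selected elements may have inner products well above $\rho_k$. However, these elements are orthogonal to the next residual. We show that this repays the loss one iteration later. Below, $\av$ denotes the mean over $s$ indices.

\begin{lem}\label{step}
Let $\vartheta\in[1/2,1)$, $\kappa:=\kappa(\vartheta)$ and $K:=\kappa^2/4$. Let real numbers $b_i,c_i$ satisfy $b_i\ge\rho\ge0$ and $|b_i-c_i|\le\mu:=\vartheta\av|c_i|$. Let $\nu_i,\nu'\in[0,1]$, $\nu:=\av\nu_i$ and $T:=\av(\nu_i(b_i-\rho))$. If
\begin{equation}\label{hyp}
0\le\sigma\le\rho+\vartheta(T-\nu'\rho),
\end{equation}
then
$$D:=\kappa\sigma\av|c_i|-\av(c_ib_i)\le K\sigma^2(\nu-\nu').$$
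\end{lem}

\begin{proof}
In this proof $\beta:=((1-\vartheta)/\vartheta)^{1/2}\le1$. Then $\kappa=2\vartheta\beta$, $1/\vartheta=1+\beta^2$, $K=\vartheta(1-\vartheta)$ and $D=2\beta\mu\sigma-\av(c_ib_i)$. We first find a function $\chi\ge0$ on $[0,\infty)$ such that
\begin{equation}\label{chi}
\av(c_ib_i)\ge2\beta\mu\rho+\av\chi(b_i-\rho).
\end{equation}
If $\rho\ge\mu$, then $c_i\ge b_i-\rho\ge0$, so $c_ib_i\ge\rho|c_i|+(b_i-\rho)^2$. We take $\chi(u):=u^2$. If $\rho<\mu$, put $\psi(b):=b^2$ for $0\le b\le\mu$ and $\psi(b):=\mu^2+(b-\mu)^2$ for $b\ge\mu$. Then
$$c_ib_i-\mu|c_i|\ge\psi(b_i)-\mu^2.$$
For $b_i\ge\mu$ this follows from $c_i\ge b_i-\mu$. For $b_i<\mu$ the left side is concave in $c_i$ and equals $b_i^2-\mu^2$ at $c_i=b_i\pm\mu$. So we take
$$\chi(u):=\beta^2\mu^2-2\beta\mu\rho+\psi(\rho+u)\ge(\beta\mu-\rho)^2.$$

For $z\ge0$ let $Q(z)$ be the positive part of $\sup_{u\ge0}\big((\kappa\mu+z)u-\chi(u)\big)$. Then $\nu_i(\kappa\mu+z)u\le\chi(u)+\nu_iQ(z)$ for $u\ge0$. With (\ref{hyp}) and (\ref{chi}) this gives
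\begin{equation}\label{DQ}
D\le\nu Q(z)-zT-\kappa\mu\rho\nu'.
\end{equation}
We claim that
\begin{equation}\label{Q}
Q(0)\le K\rho\min(\mu,\rho),\qquad Q(K\sigma)\le\kappa\mu\rho+K\sigma^2.
\end{equation}
For $\rho\ge\mu$ this follows from $Q(z)=(\kappa\mu+z)^2/4$. Let $\rho<\mu$. If $\rho+u\le\mu$, the expression under the supremum is
$$z'u-(u+\rho-\beta\mu)^2,\qquad z':=z-2(1-\vartheta)\beta\mu.$$
It is nonpositive if $z'\le0$, in particular if $z=0$. If $z=K\sigma$ and $z'>0$, then $\beta\mu<\sigma/2$, and the expression is at most $z'\beta\mu+z'^2/4\le z\sigma$. If $\rho+u\ge\mu$, maximizing the quadratic in $u$ bounds the expression by
\begin{equation}\label{br}
-A\mu^2+\kappa\beta^2\mu\rho+z\big((1+\kappa/2)\mu-\rho\big)+z^2/4,\qquad A:=1/\vartheta-\kappa-K.
\end{equation}
The inequalities $\kappa\le\vartheta/2+2(1-\vartheta)$ and $\vartheta^2\ge3\vartheta/2-9/16$ give
$$A\ge1/\vartheta+2\vartheta-41/16\ge2\sqrt2-41/16>1/4.$$
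Also $\kappa\beta^2-A=K-(1-\beta)^2\le K\le A$. Hence for $z=0$ the quantity (\ref{br}) is nonincreasing in $\mu\ge\rho$ and is at most $K\rho^2$. For $z=K\sigma\le\sigma/4$ it is at most
$$\kappa\mu\rho-\mu^2/4+3z\mu/2+z^2/4\le\kappa\mu\rho+5z^2/2\le\kappa\mu\rho+z\sigma.$$
This proves (\ref{Q}).

Suppose that $\nu\ge\nu'$. If $\rho\ge\sigma$, then $D\le0$ by (\ref{chi}). If $\rho<\sigma$, then (\ref{DQ}) with $z=0$ gives $D\le K\rho\min(\mu,\rho)(\nu-\nu')\le K\sigma^2(\nu-\nu')$.

Suppose that $\nu<\nu'$. If $\rho\ge\sigma$, we use $2\mu\ge\av|c_i|\ge\rho-\mu$. It implies $\kappa\mu\rho\ge\kappa\sigma^2/3\ge K\sigma^2$, and (\ref{DQ}) with $z=0$ gives $D\le\kappa\mu\rho(\nu-\nu')\le K\sigma^2(\nu-\nu')$. If $\rho<\sigma$, then $T\ge\nu'\rho+\sigma-\rho\ge\nu'\sigma$ by (\ref{hyp}). Now (\ref{DQ}) with $z=K\sigma$ gives $D\le(\kappa\mu\rho+K\sigma^2)(\nu-\nu')\le K\sigma^2(\nu-\nu')$.
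\end{proof}

\begin{lem}\label{window}
Let $\D$ be $M$-coherent, $h\in A_1(\D)$, $\vartheta\in[1/2,1)$ and $\vartheta\ge\theta+s\|h\|_\D$. Suppose that a realization of the WSGA($s,t$) satisfies $t\ip{f_{k-1}}h\ge\sigma>0$ for $j<k\le n$. Then
$$\kappa(\vartheta)\sigma\sum_{k=j+1}^nw_k\le a_j-a_n+s\sigma^2/4.$$
\end{lem}

\begin{proof}
The conclusion is continuous in $\vartheta$ and $\sigma$, so we may assume that $h=\sum h_gg$ is a finite sum with $\sum|h_g|\le1$. From $\|h\|_\D\ge|h_g|-M(1-|h_g|)$ we get $|h_g|\le\vartheta/s$.

Fix $k\in(j,n]$. For $i\in I_k$ put $b_i:=\ip{f_{k-1}}{\varphi_i}$ and $\nu_i:=s|h_{\varphi_i}|/\vartheta\le1$. After changing signs, $b_i\ge\rho_k$. Let $\nu^{(k)}:=\av_{i\in I_k}\nu_i$ and $\nu^{(j)}:=0$. Since $f_{k-1}$ is orthogonal to the previous block, the greedy step gives
$$\sigma\le\vartheta\av(\nu_ib_i)+\rho_k(1-\vartheta\nu^{(k)}-\vartheta\nu^{(k-1)}).$$
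This holds even if the two blocks intersect, because then $\rho_k=0$. It is (\ref{hyp}) with $\nu'=\nu^{(k-1)}$. Next, $|b_i-c_i|\le M(w_k-|c_i|)$, so $\tilde c_i:=(1+M)c_i$ satisfies $|b_i-\tilde c_i|\le Mw_k\le\vartheta\av|\tilde c_i|$. Since $e_k=\sum c_ib_i$, Lemma \ref{step} applied to $b_i,\tilde c_i$ gives
$$\kappa(\vartheta)\sigma w_k\le e_k+\frac{Ks\sigma^2}{1+M}(\nu^{(k)}-\nu^{(k-1)}).$$
It remains to sum over $k$.
\end{proof}

\section{Proofs}

Throughout, $\theta<1$ and $\bar\theta:=\max(\theta,1/2)$. Note that $Ms<2$.

\medskip
\noindent{\bf Proof of the upper bounds in Theorems \ref{main} and \ref{large}.}
Let $\tau:=\kappa(\theta)t=\Phi(p)$ and $\alpha:=\alpha(\tau)$, and let $q$ be as in (\ref{Phi}). Constants depend only on $t$ and $\bar\theta$.

{\it Basic estimates.} Let $G$ be the Gram matrix of the $k$th block and $b:=(\ip{f_{k-1}}{\varphi_i})_{i\in I_k}$. The absolute row sums of $G-I$ are at most $M(s-1)\le\theta$. So the spectrum of $G$ lies in $[1-\theta,2]$, and $\|G^{-1}\|_{\ell_1\to\ell_1}\le(1-\theta)^{-1}$. Hence $e_k\ge(1-\theta)w_k^2/s$ and $e_k\ge s\rho_k^2/2$. As $f_k$ is orthogonal to the block, we obtain
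\begin{equation}\label{b1}
w_k\le C(se_k)^{1/2},\qquad\|f_k\|_\D\le\rho_k/t+Mw_k\le C(e_k/s)^{1/2}.
\end{equation}
Since $a_k\le\|f_k\|_\D|f_k|_1$, it follows that
\begin{equation}\label{speed}
e_k|f_k|_1^2\ge csa_k^2.
\end{equation}
If $f_{k-1}\in A_1(\D)$, then $\|b\|_{\ell_1}\le2$. Therefore $\rho_k\le2/s$, $w_k\le C$ and
\begin{equation}\label{b2}
a_k=\ip{f_k}{f_{k-1}}\le\|f_k\|_\D\le\rho_k/t+CM.
\end{equation}
We use this for $k=1$, and (\ref{b1}) with $e_k\le a_1$ for $k\ge2$. The result is
\begin{equation}\label{b3}
a_k\le C/s,\qquad\|f_k\|_\D\le C/s,\qquad w_k\le C\qquad(k\ge1).
\end{equation}
We may assume that all $a_k$ are positive. We will use the elementary implication
\begin{equation}\label{rec}
v-u\ge\delta u^{1+r}\ \Longrightarrow\ u^{-r}-v^{-r}\ge\frac\delta{1+\delta u^r}\qquad(u,\delta>0,\ r\ge1).
\end{equation}

{\it The first stage.} Let $\ell$ be the first index with $\rho_\ell<2M/(1-\theta)$, or $\infty$ if there is none. We show by induction that $f_k\in A_1(\D)$ for $k<\ell$. (Livshitz \cite{L2} used such an invariance for the PGA under small cumulative coherence.) Take a finite sum $h=\sum h_gg$ with $\sum|h_g|\le1$ and $\|f_{k-1}-h\|\le\varepsilon$. Then $|h_{\varphi_i}|\ge\rho_k-\varepsilon-M$ for $i\in I_k$. Let $h'$ be $h$ without these $s$ terms. The element $h-P_kh=h'-P_kh'$ is within $\varepsilon$ of $f_k$, and
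$$|h'-P_kh'|_1\le1-s(\rho_k-\varepsilon-M)+\frac{sM}{1-\theta}\le1+s\varepsilon.$$
Letting $\varepsilon\to0$ completes the induction. Now (\ref{speed}), (\ref{b3}) and (\ref{rec}), applied to $sa_k$ with $r=1$, give
\begin{equation}\label{st1}
a_k\le C(sk)^{-1},\qquad1\le k<\ell.
\end{equation}

{\it The second stage.} Let $\ell<\infty$. By (\ref{b2}), $a_\ell\le CM$. For $k\ge\ell$ put $x_k:=1+\sum_{j=\ell}^kw_j$, so that $|f_k|_1\le x_k$. We prove that
\begin{equation}\label{key}
a_k\le CMx_k^{-p}.
\end{equation}
We compare residuals at two distant times, an idea that goes back to \cite{KT,S}.

Fix $k$ and a large constant $x_*$. We may assume that $x_k\ge2qx_*$. For $x\in[x_\ell,x_k]$ put $f(x):=f_j$ and $a(x):=a_j$, where $j\le k$ is the largest index with $x_j\le x$. For $x\in[x_*,x_k]$ put
$$R(x):=x^{-1/2}\big(a(x-x^{1/2})-a(x)\big).$$
If $\|h\|_\D\le C/s$, $|h|_1\le B$ and $B\ge cx$, then
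\begin{equation}\label{loc}
\tau\ip{f(x)}h\le(1+Cx^{-1/2})BR(x)+Cx^{1/2}\|h\|_\D.
\end{equation}
Indeed, let $j$ and $n$ be the indices corresponding to $x-x^{1/2}$ and $x$. By (\ref{b3}), $|x_n-x_j-x^{1/2}|\le C$. Put
$$\sigma:=tB^{-1}\big(\ip{f_n}h-(x_n-x_j)\|h\|_\D\big).$$
If $\sigma\le0$, then (\ref{loc}) is clear. Otherwise Lemma \ref{window} applies to $h/B$ with $\vartheta=\bar\theta+C/x$, and $s\sigma\le s\|f_n\|_\D\le C$. We get
$$(\kappa(\theta)-C/x)\sigma(x^{1/2}-C)\le x^{1/2}R(x)+C\sigma,$$
which implies (\ref{loc}) when $x_*$ is large.

Let $x_*\le x\le x_k/q$. In the identity
$$a(x)=\ip{f(x)}{f(x)-f(qx)}+\ip{f(qx)}{f(x)}$$
we apply (\ref{loc}) to the two terms, with $B=(q-1)x+C$ and $B=x$. This gives
\begin{equation}\label{two}
\begin{split}
\tau a(x)\le{}&(1+Cx^{-1/2})x\big((q-1)R(x)+R(qx)\big)\\
&+Cx^{1/2}\big(\|f(x)\|_\D+\|f(qx)\|_\D\big).
\end{split}
\end{equation}
Summation by parts shows that
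\begin{equation}\label{parts}
S_r(Y):=\sum_{\ell<j\le k,\ x_j\le Y}x_j^re_j=a_\ell x_\ell^r-a(Y)Y^r+r\int_{x_\ell}^Ya(x)x^{r-1}dx.
\end{equation}
The term $e_j$ contributes to $R(x)$ only if $x_j\le x\le x_j+x_j^{1/2}+1$. Also $w_{j+1}\|f_j\|_\D\le C(e_j+e_{j+1})$ by (\ref{b1}). Hence for $x_*\le Y\le x_k/2$
\begin{align*}
\int_{x_*}^Y(1+Cx^{-1/2})x^pR(x)\,dx&\le S_p(Y)+CS_{p-1/2}(Y),\\
\int_{x_*}^Yx^{p-1/2}\|f(x)\|_\D\,dx&\le CS_{p-1/2}(2Y).
\end{align*}
Put $U(x):=x^pa(x)$ and let $x_*\le X\le x_k/(2q)$. Multiplying (\ref{two}) by $x^{p-1}$ and integrating, we get
$$\tau\int_{x_*}^XU(x)\frac{dx}x\le(q-1)S_p(X)+q^{-p-1}S_p(qX)+CS_{p-1/2}(2qX).$$
Substitute (\ref{parts}), and use $a(x)\le a(X)$ for $x\ge X$. Because $\tau=p(q-1+q^{-p-1})$, the integrals of $U(x)/x$ over $[x_*,X]$ cancel. What remains is
$$(c_0-CX^{-1/2})U(X)\le CM+C\int_{x_*}^XU(x)x^{-3/2}dx,$$
where $c_0:=q-1-q^{-p-1}(q^p-1)$. We have $c_0>0$. For $p\le1$ this follows from $q^p-1\le q-1$. For $1<p\le6/5$ it follows from $q^p-1\le p(q-1)q^{p-1}$ and $q^2\ge2^{5/8}>p$.

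For bounded $X$ we have $U(X)\le CM$ directly. So Gronwall's inequality gives $U(X)\le CM$ in the whole range. Taking $X=x_k/(2q)$ proves (\ref{key}).

By (\ref{speed}) and (\ref{key}), the bounded sequence $y_k:=a_k/M$, $k\ge\ell$, satisfies $y_{k-1}-y_k\ge cMs\,y_k^{2+2/p}$ for $k>\ell$. From (\ref{rec}) with $r=1+2/p=1/(2\alpha)$ we obtain
\begin{equation}\label{st2}
a_k\le CM(1+Ms(k-\ell))^{-2\alpha},\qquad k\ge\ell.
\end{equation}
If $\ell>\lceil m/2\rceil$, use (\ref{st1}) with $k=\lceil m/2\rceil$. Otherwise use (\ref{st2}) with $k=m$. In both cases $a_m\le C(sm)^{-1}(1+Msm)^{1-2\alpha}$.\hfill$\Box$

\medskip
For the lower bounds we build a slow realization of the WGA and then split each of its elements into incoherent blocks. Asymptotically self-similar examples for the PGA were constructed in \cite{LiT,L1,KS}. We follow that idea, but prescribe the inner products of the residuals directly.

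\begin{lem}\label{kernel}
Let $0<p\le6/5$ and $L:=p/\Phi(p)$. Define a symmetric kernel on $(0,\infty)^2$ by
$$\K_p(x,y):=\begin{cases}(1+L)x^{-p}-Lyx^{-p-1},&x\le y\le qx,\\Lxy^{-p-1},&y\ge qx.\end{cases}$$
Then $\K_p$ is positive semidefinite, and $\K_p(x,\cdot)$ is Lipschitz with constant $Lx^{-p-1}$.
\end{lem}

\begin{proof}
By (\ref{Phi}), $L\ge1$, and the two formulas have equal values and equal derivatives at $y=qx$. The bound $|\partial_y\K_p|\le Lx^{-p-1}$ is immediate for $y>x$ and for $y<x/q$. For $z:=x/y\in(1,q)$,
$$x^{p+1}\partial_y\K_p(x,y)=L(p+1)z^{p+2}-p(1+L)z^{p+1}.$$
Since $2L>p$, this increases in $z$ from $L-p>-L$ to $L$.

Write $\K_p(x,y)=(xy)^{-p/2}k(\ln(y/x))$. Then $k(u)=(1+L)e^{p|u|/2}-Le^{(1+p/2)|u|}$ for $|u|\le\ln q$, and $k(u)=Le^{-(1+p/2)|u|}$ otherwise. Taking the Fourier transform of the distribution $(1+p/2)^2k-k''$, we find
$$\big((1+p/2)^2+\xi^2\big)\hat k(\xi)=2L-p+2(1+p)(1+L)\int_0^{\ln q}e^{pu/2}\cos\xi u\,du.$$
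Since $(\sin v)/v\ge-1/4$ and $\ln q<1/4$, the integral is at least
$$-\frac1{16}-\int_0^{1/4}(e^{3u/5}-1)\,du>-\frac1{12}.$$
The right side therefore exceeds $(49L-47)/30>0$. So $\hat k>0$, and $\K_p$ is positive semidefinite.
\end{proof}

\begin{lem}\label{slow}
Let $\tau\in(0,1]$ and $\eta>0$. There are vectors $u_n,u_n^*$, $n\ge0$, in a Hilbert space $H_0$ such that the numbers $d_n:=\|u_{n-1}-u_n\|$ are positive and nonincreasing and, with $\psi_n:=(u_{n-1}-u_n)/d_n$, for all admissible $m,n$:
\begin{itemize}
\item[(a)] $\ip{u_n}{\psi_n}=0$ and $\|u_n\|\ge c(n+1)^{-\alpha(\tau)}$;
\item[(b)] $\tau|\ip{u_m}{\psi_n}|\le d_{m+1}$ and $|\ip{u_m}{u_0}|\le Cd_{m+1}$;
\item[(c)] $\ip{u_m}{u_n^*}=\delta_{mn}$ and $d_{n+1}^2\|u_n^*\|^2\le2+\eta$.
\end{itemize}
The constants depend only on $\tau$ and $\eta$.
\end{lem}

\begin{proof}
Let $\Phi(p)=\tau$, $\alpha:=\alpha(\tau)$ and $p':=6/5>p$. Let $L,L'$ be the corresponding constants from Lemma \ref{kernel}. Then $\tau L=p$ and $\tau L'<p'$. Choose vectors $g(x)$, $x>0$, with
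$$\ip{g(x)}{g(y)}=\K(x,y):=\K_p(x,y)+\K_{p'}(x,y).$$
The second summand will absorb the discretization errors. The function $\K(x,\cdot)$ vanishes at $0+$ and is Lipschitz with constant $\Lambda(x):=Lx^{-p-1}+L'x^{-p'-1}$.

Let $x(r)$ solve $x'=\tau\Lambda(x)$, $x(0)=1$. Then $x'$ decreases. For $r\ge1$ we have $x(r)\asymp r^{1/(2+p)}$ and, by differentiating the equation, $|x^{(j)}(r)|\le C_jx(r)r^{-j}$. Put $V(r):=\K(x(r),x(r))=x(r)^{-p}+x(r)^{-p'}$. Then
$$-V'=x'^2+(p'-\tau L')x^{-p'-1}x'=x'^2(1+\delta(r)),$$
where $x'^2\asymp r^{-2\alpha-1}$ and $\delta(r)\asymp r^{-(p'-p)/(2+p)}$. In particular, $r\delta(r)\to\infty$. As $-V'$ is a positive combination of negative powers of $x$, we also have $V''\asymp r^{-2\alpha-2}$.

Fix a large integer $J$ and put $g_n:=J^{-1}\sum_{j=0}^{J-1}g(x(n+j))$. Then $\|g_n\|^2=V_0(n)$ and $\ip{g_{n-1}}{g_n}=V_1(n)$, where $V_0(r)$ and $V_1(r)$ are averages of terms $\K(x(r+i),x(r+j))$ with $-1\le i\le j<J$. For large $r$ only the first formula of Lemma \ref{kernel} is involved. So each term is a linear combination of products of powers of $x(r+i)$ and $x(r+j)$, and it equals $V(r)$ when $i=j=0$. The mean value theorem in the shifts gives
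$$(V_i-V)^{(j)}(r)=O(r^{-2\alpha-1-j}),\qquad i=0,1,\quad j=0,1,2.$$
In particular, $V_1$ is eventually convex. For large $n$ define $d_n>0$ by
$$d_n^2:=V_1(n-1)-V_1(n)=x'(n-1)^2\big(1+\delta(n-1)+O(1/n)\big).$$
For large $n$ these numbers decrease and satisfy
\begin{equation}\label{dn}
d_n\ge x'(n-1)=\tau\Lambda(x(n-1)).
\end{equation}
We have $g_{n-1}-g_n=J^{-1}\big(g(x(n-1))-g(x(n+J-1))\big)$, and the two arguments of $g$ differ by at most $Jd_n$. Hence $|\ip{g(x)}{g_{n-1}-g_n}|\le\Lambda(x)d_n$ for all $x$. By (\ref{dn}), for large $m$ and $n$,
\begin{equation}\label{gg}
\tau|\ip{g_m}{g_{n-1}-g_n}|\le d_{m+1}d_n,\qquad\|g_{n-1}-g_n\|^2\le\frac{2d_n^2}{\tau J}.
\end{equation}
Consequently
\begin{align*}
\varepsilon_n^2:=\ip{g_n}{g_{n-1}-g_n}&=\tfrac12\big(V_0(n-1)-V_0(n)-\|g_{n-1}-g_n\|^2\big)\\
&\ge d_n^2\Big(\frac12-\frac1{\tau J}-o(1)\Big).
\end{align*}
Choose $J$ and then $n_0$ so that for indices at least $n_0$ all the above holds and $\varepsilon_n^2\ge d_n^2/(2+\eta)$.

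Take orthonormal vectors ${\bf e}_n$ orthogonal to all $g(x)$. For $n\ge n_0$ put $u_n:=g_n+\varepsilon_n{\bf e}_n$ and $u_n^*:={\bf e}_n/\varepsilon_n$. Then $\|u_n\|^2=V_1(n)$, and for $n>n_0$ this equals $\ip{u_{n-1}}{u_n}$. Thus $\|u_{n-1}-u_n\|=d_n$, and (a) and (c) hold. The first inequality in (b) follows from (\ref{gg}) for $m\ne n-1,n$, and from (a) for the other two values. The second follows from $|\K(x,y)|\le\Lambda(x)y$ and (\ref{dn}). Finally, shift the index by $n_0$.
\end{proof}

\noindent{\bf Proof of the lower bounds in Theorems \ref{main} and \ref{large}.}
For $\theta\le1/2$ put $y=\lambda=1$. Otherwise take $y,\lambda$ from Theorem \ref{large}. Constants now depend only on $t$, $\bar\theta$ and $y$.

The mean of $2sm$ elements of an orthonormal basis gives $\E_m(s,t,M)\ge\frac12(sm)^{-1/2}$. This settles the case $Msm\le1$. It remains to prove that
\begin{equation}\label{low}
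\E_m(s,t,M)\ge cM^{1/2}(1+Msm)^{-\alpha(\lambda t)}.
\end{equation}
We use Lemma \ref{slow} with $\tau:=\lambda t$ and $\eta:=1-\bar\theta$.

{\it One block.} Let $G$ be the $s\times s$ matrix with $1$ on the diagonal and $-M$ elsewhere. It is positive definite because $\theta<1$. Take $b\in\{\pm1\}^s$ with mean $y$, and put $b':=\lambda{\bf1}-b$ and
$$(c_i):=G^{-1}b=\frac1{1+M}\Big(b+\frac{\theta y}{1-\theta}{\bf1}\Big),\qquad
E:=\av(c_ib_i)=\frac{\lambda y}{(1+M)(1-\theta)}.$$
Then $1/2\le E\le C$, and direct calculation gives
\begin{equation}\label{bb}
\ip{b'}{G^{-1}b}=0,\qquad\ip{b'}{G^{-1}b'}=sE(1-\theta)(y^{-2}-1)\le sE(2\bar\theta-1).
\end{equation}
By (c), the vector $\zeta_n:=\psi_n-d_nu_{n-1}^*$ is orthogonal to $\psi_n$, and $\|\zeta_n\|^2\le2-\bar\theta$. Put
$$v_{n,i}:=E^{-1/2}(b_i\psi_n+b_i'\zeta_n)=E^{-1/2}(\lambda\psi_n-b_i'd_nu_{n-1}^*).$$
Then $\|v_{n,i}\|\le C$, and (a)--(c) give, for all $m\ge0$,
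\begin{equation}\label{uv}
\ip{u_{n-1}}{v_{n,i}}=E^{-1/2}b_id_n,\qquad t|\ip{u_m}{v_{n,i}}|\le E^{-1/2}d_{m+1}.
\end{equation}
Note that $(2-\bar\theta)(2\bar\theta-1)\le1$. By (\ref{bb}) and Bessel's inequality for the inner product defined by $G$, every $\xi\in\mathbb R^s$ satisfies
\begin{equation}\label{dom}
\Big\|\sum_i\xi_iv_{n,i}\Big\|^2=E^{-1}\big(\ip\xi b^2+\|\zeta_n\|^2\ip\xi{b'}^2\big)\le s\ip\xi{G\xi}.
\end{equation}

{\it The dictionary.} Let $R\ge2$ be an integer and $N:=Rs$. Fix $n\ge1$ and take $R$ copies of the family $(N^{-1/2}v_{n,i})_{i\le s}$. By (\ref{dom}) and the Cauchy--Schwarz inequality, the Gram matrix of these $N$ vectors is at most $I_R\otimes G$ in the semidefinite order. The difference is the Gram matrix of some vectors $z_{n,l,i}$ in a space $Z_n$. We take $H_0,Z_0,Z_1,\dots$ mutually orthogonal. For each $n$ the vectors
$$\varphi_{n,l,i}:=N^{-1/2}v_{n,i}+z_{n,l,i},\qquad1\le l\le R,\quad1\le i\le s,$$
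then have Gram matrix $I_R\otimes G$.

As in \cite{KS}, we add elements slightly tilted towards the initial vector. By (b) there is a constant $\varepsilon>0$ with $\varepsilon\|u_0\|\le1$ and
\begin{equation}\label{tilt}
\varepsilon|\ip{u_m}{u_0}|\le E^{-1/2}d_{m+1},\qquad m\ge0.
\end{equation}
Put $\varphi_{0,j}:=\varepsilon N^{-1/2}u_0+z_{0,j}$, $1\le j\le N$. Here the $z_{0,j}\in Z_0$ are the vertices of a regular simplex centered at $0$, scaled so that $\|\varphi_{0,j}\|=1$.

Let $\D$ consist of all $\varphi_{n,l,i}$ and $\varphi_{0,j}$, and let $H$ be its closed span. Distinct elements with the same first index $n\ge1$ have inner product $0$ or $-M$. All other inner products of distinct elements are at most $C_1/N$ in absolute value, for a constant $C_1\ge2$. We take $R:=\lceil2C_1/(Ms)\rceil$. Then $\D$ is $M$-coherent and $N\le C/M$. Moreover,
$$f:=\varepsilon N^{-1/2}u_0=N^{-1}\sum_j\varphi_{0,j}\in A_1(\D).$$

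{\it The realization.} We show that the WSGA($s,t$) applied to $u_0$ can select the blocks $(\varphi_{n,l,i})_{i\le s}$ in the lexicographic order of $(n,l)$. Put
$$\varrho_n:=(NE)^{-1/2}d_n,\qquad\Pi_{n,l}:=\varrho_n\sum_ic_i\varphi_{n,l,i}.$$
By (\ref{uv}), $\ip{u_{n-1}}{\varphi_{n,l,i}}=\varrho_nb_i$, so $\Pi_{n,l}$ is the projection of $u_{n-1}$ onto the span of block $(n,l)$. Its $H_0$-component is $d_n\psi_n/R$. Blocks with the same $n$ are orthogonal, so $\|\sum_l\Pi_{n,l}\|^2=NE\varrho_n^2=d_n^2$. Hence $\sum_l\Pi_{n,l}=d_n\psi_n=u_{n-1}-u_n$. The residual before block $(n,l+1)$ is therefore
$$F=u_{n-1}-\sum_{l'\le l}\Pi_{n,l'}\in\Big(1-\frac lR\Big)u_{n-1}+\frac lR\,u_n+Z_n,\qquad0\le l<R.$$
Its inner products with that block are $\pm\varrho_n$. With the other elements having first index $n$ they are $0$ or $\pm\varrho_n$. Any other $g\in\D$ is orthogonal to $Z_n$, so (\ref{uv}) and (\ref{tilt}) give
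$$t|\ip Fg|\le\max(\varrho_n,\varrho_{n+1})=\varrho_n.$$
Thus the greedy step allows this block.

By homogeneity the same blocks form a realization for $f$. By (a),
$$\|f_m\|\ge\varepsilon N^{-1/2}\|u_{\lceil m/R\rceil}\|\ge cM^{1/2}(1+Msm)^{-\alpha(\lambda t)}.$$
This proves (\ref{low}) and completes the proofs of both theorems.\hfill$\Box$

\end{document}
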